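\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\title{From Secure Degrees of Freedom to Constant Gaps for the MIMO Multiple Access Wiretap Channel with Fixed Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{Theo}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\allowdisplaybreaks

\def\A{\mathbf{A}}
\def\B{\mathbf{B}}
\def\F{\mathbf{F}}
\def\G{\mathbf{G}}
\def\H{\mathbf{H}}
\def\I{\mathbf{I}}
\def\M{\mathbf{M}}
\def\N{\mathbf{N}}
\def\S{\mathbf{S}}
\def\U{\mathbf{U}}
\def\V{\mathbf{V}}
\def\X{\mathbf{X}}
\def\Y{\mathbf{Y}}
\def\Z{\mathbf{Z}}
\def\p{\mathbf{p}}
\def\u{\mathbf{u}}
\def\x{\mathbf{x}}
\def\bb{\mathbf{b}}
\def\bPi{\mathbf{\Pi}}
\def\bGa{\mathbf{\Gamma}}
\def\bSi{\mathbf{\Sigma}}
\def\bLa{\mathbf{\Lambda}}
\def\bxi{\bm{\xi}}
\def\bbe{\bm{\beta}}
\def\RR{\mathbb{R}}
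\def\ZZ{\mathbb{Z}}
\def\EE{\mathbb{E}}
\def\cM{\mathcal{M}}
\def\cU{\mathcal{U}}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\maketitle

\begin{abstract}
We study the Gaussian multiple access wiretap channel with $L$ transmitters and a legitimate receiver that have $N$ antennas each, and an eavesdropper that has $K$ antennas. The gains are real, fixed and known to all terminals. For $L=2$ and almost all gains, Mukherjee and Ulukus found the sum secure degrees of freedom (s.d.o.f.) $d_s$, which gives the sum secrecy capacity up to $o(\log P)$. We prove that, for almost all gains, this capacity is $\frac{d_s}{2}\log P+O(1)$. The result holds for all $N$ and $K$ when $L=2$. It extends, with an explicit $d_s$, to $L\geq3$ when $K\leq(1+\frac{1}{L^2-L+1})N$. The main step is a two-sided estimate for \emph{every} channel with $K\geq(1-\frac1L)N$ that satisfies explicit rank conditions. Up to constant factors and an additive constant, it identifies the gap between the capacity and a linear bound in $\log P$ with an arithmetic function of the channel matrices and the power. In particular, it decides which of these channels attain the corresponding s.d.o.f.~bound.
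\end{abstract}

\section{Introduction}
We study a multiple-input multiple-output (MIMO) multiple access wiretap channel with $L\geq 2$ transmitters. The transmitters and the legitimate receiver have $N$ antennas each, the eavesdropper has $K$, and the gains are real, fixed and globally known. For $L=2$, Mukherjee and Ulukus \cite{MU} determined the sum secure degrees of freedom (s.d.o.f.) $d_s$ for all $N$ and $K$ and almost all gains. Their theorem says that the sum secrecy capacity is $\frac{d_s}{2}\log P+o(\log P)$. It does not give the size of the remainder, and it does not identify the exceptional channels. This paper addresses both questions.

We show that the remainder is bounded for almost all gains. For two users this holds for all $N$ and $K$. For $L\geq3$ users we obtain the same precision when $K\leq(1+\frac{1}{L^2-L+1})N$. The constant depends on the channel, but one set of channels of full measure serves all powers.

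In the regime that requires alignment, we deduce this from a statement about individual channels. For $K\geq(1-\frac1L)N$ and any channel satisfying certain rank conditions, we define a function $\Delta(P)$ that measures how nearly the channel matrices obey harmful integer relations. We prove that the capacity falls short of an explicit bound $\frac d2\log P$ by an amount of order $\Delta(P)$, up to an additive constant. For example, take two users, $N=K=2$ and invertible channel matrices. The value $\frac43$ found in \cite{MU} is then attained exactly when $\H_1\G_1^{-1}\G_2\H_2^{-1}$ has no rational eigenvalue and satisfies no quadratic equation over the rationals.

Our main scheme keeps the alignment pattern of \cite{XU,MU} and changes the constellation. Pulse amplitude modulation (PAM) is replaced by a generalized arithmetic progression with $r$ randomly chosen vector generators. Each generator costs a bounded number of bits. In return, the effect of an integer relation of height $\theta$ is damped by a factor $\theta^{-r}$. For almost every channel in the stated range, a single value of $r$ works at all powers. Neither asymptotic alignment nor a minimum distance estimate is needed.

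The converse shows that this tradeoff cannot be avoided. In a code that is within $g$ bits of the bound, the inputs conditioned on the messages behave like a common progression: adding two of them raises the entropy by an amount of order $g$. An integer combination with coefficients up to $\theta$ then raises it by an amount of order $g\log\theta$. Such signals cannot fill the receiver's space if a relation of small height compresses them, unless $g$ is large.

\emph{Related Work:} The Gaussian multiple access wiretap channel is due to Tekin and Yener \cite{TY}. Xie and Ulukus \cite{XU} found its sum s.d.o.f.~with single antennas and any number of users, using real interference alignment \cite{MOMK}. Nafea and Yener \cite{NY} found the s.d.o.f.~of the MIMO wiretap channel with a helper. Reference \cite{MU} is the closest to our work, and \cite{AKE} considers several MIMO users with unknown eavesdroppers. For single antennas, Fritschek and Wunder \cite{FW} use deterministic models to obtain constant-gap results in certain ranges of the link strengths. Without secrecy, Niesen and Maddah-Ali \cite{NM} sharpen real alignment on the X channel to a constant gap outside an outage set. The loss of degrees of freedom at rational gains was shown by Etkin and Ordentlich \cite{EO} for interference channels; see \cite{WSV,SB} for entropy methods and explicit conditions in that setting.

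Several of our tools are borrowed. Lemmas \ref{lem:calc} and \ref{lem:dilate} are versions, at the noise resolution, of known entropy sumset inequalities \cite{KM,MK} and of Bukh's bound on sums of dilates \cite{Bukh}. The averaging over generators follows the energy method for projections \cite{Kaufman}. Heights of subspaces are due to Schmidt \cite{Schmidt}, and rank conditions over rational subspaces play a similar role in Diophantine approximation on matrices \cite{ABRS}.

\section{System Model}
At time $t$, the legitimate receiver and the eavesdropper observe
\begin{align}
\Y(t)=\sum_{i=1}^L\H_i\X_i(t)+\N_1(t),\qquad \Z(t)=\sum_{i=1}^L\G_i\X_i(t)+\N_2(t).
\end{align}
The matrices $\H_i\in\RR^{N\times N}$ and $\G_i\in\RR^{K\times N}$ are fixed and known everywhere. The noises are standard Gaussian vectors, independent of each other and across time. ``Almost all'' refers to Lebesgue measure on the entries of the matrices.

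The messages $W=(W_1,\ldots,W_L)$ are independent and uniform, with rates $R_1,\ldots,R_L$. Transmitter $i$ encodes $W_i$ using private randomness, subject to $\sum_{t=1}^n\EE\|\X_i(t)\|^2\leq nP$. Rates are achievable if both the probability of decoding error and $\frac1nI(W;\Z^n)$ can be made to vanish as $n\to\infty$. The sum secrecy capacity $C_s(P)$ is the supremum of the achievable values of $\sum_iR_i$. Our schemes also satisfy $\|\X_i(t)\|^2\leq P$ for every $t$ and $I(W;\Z^n)\to0$. All results therefore remain true under a peak power constraint and strong secrecy.

Logarithms are to base $2$. We take $P\geq1$ and write
\begin{align}
T=\tfrac12\log P,\qquad m=L(L-1)+1.
\end{align}
The sum s.d.o.f.~is $\limsup_{P\to\infty}C_s(P)/T$. The letter $C$ denotes a positive constant that depends only on $L,N,K$ and may change from line to line. A term $O(1)$ is bounded by a constant that may also depend on the channel matrices, but on nothing else.

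All channels below have invertible $\H_i$. We rename $\H_i\X_i$ as $\X_i$ and put $\A_i=\G_i\H_i^{-1}$, so that
\begin{align}
\Y=\sum_i\X_i+\N_1,\qquad \Z=\sum_i\A_i\X_i+\N_2.
\end{align}
The new inputs have average power at most $O(1)P$. Conversely, any new input of norm at most a sufficiently small constant times $\sqrt P$ is admissible.

\section{Main Results}
Our first theorem gives the sum secrecy capacity to within a constant.

\begin{Theo}\label{th:ae}
Suppose that $L=2$ or $K\leq(1+\frac1m)N$. For almost all channel gains,
\begin{align}
\sup_{P\geq1}\Big|C_s(P)-\frac{d_s}{2}\log P\Big|<\infty,\label{eq:bounded}
\end{align}
where
\begin{align}
d_s=\begin{cases}
N,&\mbox{if } K\leq(1-\frac1L)N\\
\frac{L}{m}(LN-K),&\mbox{if } (1-\frac1L)N\leq K\leq N\\
\frac{L(L-1)}{m}N,&\mbox{if } N\leq K\leq(1+\frac1m)N\\
(2N-K)^+,&\mbox{if } L=2\mbox{ and }K\geq\frac43N.
\end{cases}\label{eq:ds}
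\end{align}
\end{Theo}

For $L=2$ we have $m=3$, and \eqref{eq:ds} is the formula of \cite[Theorem 1]{MU}. For $N=K=1$ it is the formula of \cite{XU}.

To state the result for individual channels, let $K\geq(1-\frac1L)N$ and put
\begin{align}
a=(N-K)^+,\qquad D=N-La\geq0,\qquad d=N-\frac Dm.
\end{align}
In the two middle regimes of \eqref{eq:ds}, $d=d_s$. We call a channel \emph{regular} if all $\H_i$ and $\G_i$ have full rank and the sum of the subspaces $\ker\A_i$ is direct. The last condition is automatic for $K\geq N$. Let $\bPi$ be the orthogonal projector onto $(\sum_i\ker\A_i)^\perp$, which has dimension $D$. Let $\bGa$ be the orthogonal projector onto
\begin{align}
\cU=\{\u\in\RR^N:\ \A_j\u\in\range\A_i\mbox{ for all }i,j\}.
\end{align}
Thus $\bPi=\I$ if $K\geq N$, and $\bGa=\I$ if $K\leq N$. Index the coordinates of $\RR^m$ by $\cM=\{0\}\cup\{(i,j):i\neq j\}$. With $\A_i^\dagger$ denoting the pseudo-inverse, define
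\begin{align}
\B_0=\bPi\bGa,\qquad \B_{ij}=\bPi\A_i^\dagger\A_j\bGa,\qquad \B(\p)=\sum_{k\in\cM}p_k\B_k\quad(\p\in\RR^m).
\end{align}
For a nonzero subspace $E\subseteq\RR^m$ with orthonormal basis $\bb_1,\ldots,\bb_e$, let
\begin{align}
\bSi_E=\sum_{l=1}^e\B(\bb_l)\B(\bb_l)^\top.
\end{align}
This matrix does not depend on the basis, and its range is $\sum_{\p\in E}\range\B(\p)$. We call $E$ \emph{rational} if it is spanned by integer vectors. Its \emph{height} $\hgt(E)\geq1$ is then the covolume of the lattice $E\cap\ZZ^m$ in $E$. Finally, let
\begin{align}
\Delta(P)=\sup_{E\neq0\ \mathrm{rational}}\ \frac{\Big(\frac{D\dim E}{m}\,T-\frac12\log\det(\I+P\bSi_E)\Big)^+}{\log(2\hgt(E))}.\label{eq:Delta}
\end{align}
Note that $0\leq\Delta(P)\leq DT$.

\begin{Theo}\label{th:every}
Let $L\geq2$ and $K\geq(1-\frac1L)N$. For every regular channel and every $P\geq1$,
\begin{align}
c_1\Delta(P)-c_3\ \leq\ \frac d2\log P-C_s(P)\ \leq\ c_2\Delta(P)+c_3.\label{eq:twosided}
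\end{align}
The constants $c_1,c_2>0$ depend only on $L,N,K$. The constant $c_3$ may also depend on the channel, but not on $P$.
\end{Theo}

The definition of $\Delta$ can be read as follows. Besides the zero-forced streams, the receiver has to separate $m$ signals of $DT/m$ bits each, which arrive through the matrices $\B_k$. After an integer change of variables, $\dim E$ of them arrive through matrices $\B(\p)$ with $\p\in E$. The numerator in \eqref{eq:Delta} counts the bits that do not fit through these matrices. The denominator accounts for the size of the change of variables.

Theorem \ref{th:every} gives an exact criterion for the s.d.o.f.~to equal $d$.

\begin{Cor}\label{cor:dof}
For a regular channel with $K\geq(1-\frac1L)N$, we have $C_s(P)/T\to d$ if
\begin{align}
\rank\bSi_E\geq\frac{D\dim E}{m}\label{eq:rank}
\end{align}
for every nonzero rational $E$. Otherwise the sum s.d.o.f.~is strictly less than $d$.
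\end{Cor}

\begin{Cor}\label{cor:two}
Let $L=2$.
\begin{enumerate}
\item[(a)] Let $K=N$, let the four channel matrices be invertible, and put $\M=\H_1\G_1^{-1}\G_2\H_2^{-1}$. The sum s.d.o.f.~equals $\frac23N$ if and only if $\dim\ker f(\M)\leq\frac N3\deg f$ for every $f\in\mathbb{Q}[x]$ of degree $1$ or $2$.
\item[(b)] Unless $N=K\leq2$, the channels that violate \eqref{eq:bounded} lie in a proper algebraic subset. If $N=K\leq2$, the channels with sum s.d.o.f.~less than $d_s$ are dense.
\end{enumerate}
\end{Cor}

Section \ref{sec:conv} contains the upper bounds on $C_s(P)$, and Section \ref{sec:ach} the lower bounds. Together they prove Theorem \ref{th:every} and the first and last cases of Theorem \ref{th:ae}. Section \ref{sec:eval} evaluates $\Delta(P)$ and proves the remaining statements.

\section{Proof of the Converse}\label{sec:conv}
\subsection{Entropy at the Noise Resolution}
Let $\X$ be a block of $n$ letters in $\RR^k$. All random vectors have finite second moments, and matrices act letter by letter. With $\N$ an independent standard Gaussian block, define
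\begin{align}
J(\X)&=\tfrac1nI(\X;\X+\N)=\tfrac1n\big(h(\X+\N)-h(\N)\big),\\
\rho(\X,\V)&=J(\X+\V)-J(\V)=\tfrac1nI(\X;\X+\V+\N)\geq0.
\end{align}
In $\rho$, the two arguments are always replaced by independent copies. Hence $\rho$ depends only on their laws.

\begin{Lem}\label{lem:calc}
The following inequalities hold.
\begin{enumerate}
\item[(a)] For independent $\X,\X',\V,\V'$,
\begin{gather*}
\rho(\X,\V+\V')\leq\rho(\X,\V),\qquad \rho(\X+\X',\V)\leq\rho(\X,\V)+\rho(\X',\V),\\
\rho(\X,\V)\leq\rho(\X,\V')+\rho(\V',\V).
\end{gather*}
\item[(b)] For any matrix $\M$ with $k$ columns, $\rho(\M\X,\M\V)\leq\rho(\X,\V)+k\log\max(1,\|\M\|)$. The case $\V=0$ compares $J(\M\X)$ with $J(\X)$.
\item[(c)] Let $\X,\X'$ have any joint law, and let $\V$ be independent of the pair. Then
\[J(\X+\X')\leq J(\X+\V)+J(\X'-\V)-J(\V)+k/2.\]
In particular, $J(\X+\X')\leq J(\X)+J(\X')+k/2$.
\item[(d)] If $\EE\|\X\|^2\leq nS$, then $J(\M\X)\leq\frac12\log\det(\I+S\M\M^\top)$.
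\end{enumerate}
\end{Lem}

\begin{proof}
(a) The first inequality is data processing. The second follows from the first and the identity $\rho(\X+\X',\V)=\rho(\X,\X'+\V)+\rho(\X',\V)$. For the third, use $\rho(\X,\V)\leq\rho(\X+\V',\V)$ and the same identity.

(b) Let $c=\max(1,\|\M\|)$. The observation of $\M(\X+\V)$ in unit noise is a degraded version of $\X+\V+\N/c$. Thus $n\rho(\M\X,\M\V)\leq h(\X+\V+\N/c)-h(\V+\N/c)$. The first entropy is at most $h(\X+\V+\N)$. The second is at least $h(\V+\N)-nk\log c$, because $I(\V;\V+\N/c)\geq I(\V;\V+\N)$.

(c) Let $\tilde\X=\X+\N'$ and $\tilde\V=\V+\N$, with independent standard noises. Then
\begin{align*}
h(\tilde\X+\tilde\V)+h(\X'-\tilde\V)&\geq h(\tilde\X+\tilde\V,\X'-\tilde\V)\\
&=h(\tilde\X+\X')+h(\tilde\X+\tilde\V\mid\tilde\X+\X')\geq h(\tilde\X+\X')+h(\tilde\V).
\end{align*}
The noise in $\tilde\X+\tilde\V$ has variance $2$, so $h(\tilde\X+\tilde\V)\leq h(\X+\V+\N)+nk/2$.

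(d) The covariance of a letter, averaged over the block, is at most $S\I$. Apply the Gaussian entropy bound and the concavity of $\log\det$.
\end{proof}

The next lemma shows that an integer coefficient costs only its logarithm.

\begin{Lem}\label{lem:dilate}
Let $\U_1,\ldots,\U_L$ have letters in $\RR^N$ and satisfy $\rho(\U_i,\U_j)\leq\kappa$ for all $i\neq j$. Let $\S=\sum_{l=1}^sq_l\U^{(l)}$, where the $\U^{(l)}$ are independent and each has the law of some $\U_j$. If the $q_l$ are integers with $|q_l|\leq\theta$, where $\theta\geq1$, then
\begin{align}
J(\S)\leq J(\U_1)+Cs(\kappa+1)\log(2\theta).
\end{align}
\end{Lem}

\begin{proof}
Take the $\U_j$ independent, and let $\V=\U_1-\U_1'$, where $\U_1'$ is a further independent copy of $\U_1$. Lemma \ref{lem:calc}(c), with $\U_2$ as the auxiliary vector, gives
\begin{align}
J(\V)\leq2J(\U_1+\U_2)-J(\U_2)+C\leq J(\U_1)+2\kappa+C.\label{eq:JV}
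\end{align}
Put $\psi(\X)=\rho(\X,\V)$. Since $\V$ is symmetric, $\psi(-\X)=\psi(\X)$. By Lemma \ref{lem:calc}(a), $\psi(\U_j)\leq\rho(\U_j,\U_1)\leq2\kappa$ for all $j$, including $j=1$. Consequently $\psi(\V)\leq4\kappa$.

Let $\X,\X'$ have any joint law and be independent of $\V$. Apply Lemma \ref{lem:calc}(c) to the pair $(\X+\V,\X')$ and an independent copy of $\V$. This yields
\begin{align}
\psi(\X+\X')\leq\psi(\X+\V)+\psi(\X')+C\leq\psi(\X)+\psi(\X')+4\kappa+C.\label{eq:add}
\end{align}
In particular $\psi(2\V)\leq12\kappa+C$. By Lemma \ref{lem:calc}(a) and (b),
\begin{align}
\psi(2\X)\leq\rho(2\X,2\V)+\psi(2\V)\leq\psi(\X)+12\kappa+C.\label{eq:double}
\end{align}
By \eqref{eq:add} and \eqref{eq:double}, both $\psi(2q\U_j)$ and $\psi((2q+1)\U_j)$ are at most $\psi(q\U_j)+18\kappa+C$. Induction on the number of binary digits gives $\psi(q\U_j)\leq C(\kappa+1)\log(2\theta)$ for $|q|\leq\theta$. Finally, $J(\S)\leq J(\V)+\psi(\S)\leq J(\V)+\sum_l\psi(q_l\U^{(l)})$, and \eqref{eq:JV} completes the proof.
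\end{proof}

For the rest of this section, fix $P$ and an achievable sum rate $R=\sum_iR_i$. Take a code so long that the Fano terms and the leakage are each at most one bit per letter. We omit the superscript $n$ on blocks.

\subsection{The Cooperative Bounds}\label{sec:coop}
Fano's inequality and Lemma \ref{lem:calc}(d) give $R\leq J(\sum_i\X_i)+O(1)\leq NT+O(1)$.

Next let $L=2$, $\H=[\I\ \ \I]$ and $\G=[\A_1\ \ \A_2]$, and let $\X$ be the stacked input. Suppose that $\G$ has full rank. As in the standard bound for the MIMO wiretap channel,
\begin{align}
R&\leq\tfrac1nI(\X;\Y|\Z)+O(1)\leq\tfrac1n\big(h(\Y-\H\G^\dagger\Z)-h(\N_1)\big)+O(1)\nonumber\\
&=J\big(\H(\I-\G^\dagger\G)\X-\H\G^\dagger\N_2\big)+O(1)\leq(2N-K)^+T+O(1).
\end{align}
The last step uses Lemma \ref{lem:calc}(c), (d) and $\rank(\I-\G^\dagger\G)=(2N-K)^+$.

\subsection{Proof of $C_s(P)\leq dT-c_1\Delta(P)+O(1)$}
Let the channel be regular. For a value $w$ of $W$, let $\U_i^w$ have the law of $\X_i$ given $W=w$. For each $w$, the vectors $\U_1^w,\ldots,\U_L^w$ are independent. Put $\Z^w=\sum_j\A_j\U_j^w$, and let $\EE_w$ denote the average over $w$.

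\emph{Step 1: The linear bound and its slack.} We follow the secrecy penalty and helper arguments of \cite{XU,MU}, but keep the terms that they discard. Define
\begin{align*}
y&=J\Big(\sum_i\X_i\Big),& z&=J\Big(\sum_i\A_i\X_i\Big),& z_i&=J(\A_i\X_i),\\
\bar y&=\EE_wJ\Big(\sum_i\U_i^w\Big),&\bar z&=\EE_wJ(\Z^w),& u_i&=\EE_wJ(\U_i^w).
\end{align*}
Reliability gives $R\leq y-\bar y+O(1)$. Giving the receiver all inputs other than $\X_i$ shows that $R_i\leq J(\X_i)-u_i+O(1)$. Split $\X_i$ into $\A_i^\dagger\A_i\X_i$ and its component in the $a$-dimensional space $\ker\A_i$. Lemma \ref{lem:calc} then gives $J(\X_i)\leq z_i+aT+O(1)$. Secrecy and Lemma \ref{lem:calc} give
\begin{align}
z\leq\bar z+1,\qquad \bar z\leq\sum_iu_i+O(1).\label{eq:sec}
\end{align}
Introduce the slack terms
\begin{align*}
\alpha=\sum_i(z-z_i),\qquad \kappa_w=\sum_j\Big(J\Big(\sum_i\U_i^w\Big)-J(\U_j^w)\Big),\qquad \kappa=\EE_w\kappa_w,\qquad \eta=NT-y.
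\end{align*}
Each summand of $\alpha$ and of $\kappa_w$ is nonnegative, and $\eta\geq-O(1)$. Moreover,
\begin{align}
\rho(\A_i\X_i,\A_j\X_j)\leq\alpha,\qquad\rho(\U_i^w,\U_j^w)\leq\kappa_w\qquad(i\neq j).\label{eq:close}
\end{align}
Summing the bounds on $R_i$ and using $\sum_iu_i=L\bar y-\kappa$, we obtain
\begin{align}
R&\leq LaT+Lz-\alpha-\sum_iu_i+O(1)\nonumber\\
&\leq LaT+(m-1)\bar y-(L-1)\kappa-\alpha+O(1)\nonumber\\
&\leq LaT+(m-1)(NT-\eta-R)-(L-1)\kappa-\alpha+O(1).
\end{align}
Since $La+(m-1)N=md$, this says that
\begin{align}
\alpha+(L-1)\kappa+(m-1)\eta\leq m(dT-R)+O(1).
\end{align}
Let $g=|dT-R|$. Using also $u_1\leq\bar y\leq NT-R+O(1)$, we conclude that
\begin{align}
g\leq dT-R+O(1),\qquad \alpha,\kappa,\eta\leq Cg+O(1),\qquad u_1\leq\frac DmT+g+O(1).\label{eq:slack}
\end{align}

\emph{Step 2: Replacing the inputs by conditional inputs.} Let $\X_i'$ be an independent copy of $\X_i$. Conditioning on $W$ reduces entropy, so \eqref{eq:sec}, Lemma \ref{lem:calc}(a) and \eqref{eq:close} give
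\begin{align}
\EE_w\rho(\A_i\X_i,\Z^w)\leq J\Big(\A_i\X_i'+\sum_j\A_j\X_j\Big)-\bar z\leq\rho\Big(\A_i\X_i,\sum_j\A_j\X_j\Big)+1\leq\alpha+1.
\end{align}
Since $\bPi\A_i^\dagger\A_i=\bPi$, Lemma \ref{lem:calc}(b) yields $\EE_w\rho(\bPi\X_i,\bPi\A_i^\dagger\Z^w)\leq\alpha+O(1)$.

For fixed $w$, take $L^2$ independent vectors $\V_{ij}$, $1\leq i,j\leq L$, where $\V_{ij}$ has the law of $\U_j^w$. The sums $\sum_j\A_j\V_{ij}$, $i=1,\ldots,L$, are independent copies of $\Z^w$. By Lemma \ref{lem:calc}(a),
\begin{align}
J\Big(\sum_i\bPi\X_i\Big)\leq J\Big(\sum_{i,j}\bPi\A_i^\dagger\A_j\V_{ij}\Big)+\sum_i\rho(\bPi\X_i,\bPi\A_i^\dagger\Z^w).
\end{align}
The projector $\I-\bPi$ has rank $La$. Averaging over $w$, we therefore get
\begin{align}
y\leq LaT+\EE_wJ\Big(\sum_{i,j}\bPi\A_i^\dagger\A_j\V_{ij}\Big)+Cg+O(1).\label{eq:step2}
\end{align}

\emph{Step 3: Restricting to $\cU$.} Let $\F_i=\I-\A_i\A_i^\dagger$, so that $\F_i\A_i=0$. For $l\neq i$, Lemma \ref{lem:calc}(b) and \eqref{eq:close} give
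\begin{align}
\EE_wJ(\F_i\A_l\U_l^w)\leq J(\F_i\A_l\X_l)=\rho(\F_i\A_l\X_l,\F_i\A_i\X_i)\leq\alpha.
\end{align}
For $j\neq l$, they also give
\begin{align}
J(\F_i\A_l\U_j^w)\leq J(\F_i\A_l\U_l^w)+\rho(\F_i\A_l\U_j^w,\F_i\A_l\U_l^w)\leq J(\F_i\A_l\U_l^w)+\kappa_w+O(1).
\end{align}
The space $\cU$ is the common kernel of the matrices $\F_i\A_l$. Hence $\I-\bGa=\sum_{i\neq l}\M_{il}\F_i\A_l$ for some matrices $\M_{il}$ that depend only on the channel. It follows that $\EE_wJ((\I-\bGa)\U_j^w)\leq Cg+O(1)$ for every $j$.

We may thus replace each $\V_{ij}$ by $\bGa\V_{ij}$ in \eqref{eq:step2}, at a cost of $Cg+O(1)$. Collect the diagonal terms into $\V_0=\sum_i\V_{ii}$. As $y=NT-\eta$ and $N-La=D$, we arrive at
\begin{align}
\EE_wJ\Big(\sum_{k\in\cM}\B_k\V_k\Big)\geq DT-Cg-O(1).\label{eq:fill}
\end{align}

\emph{Step 4: Testing against a rational subspace.} Let $E$ be rational, with dimension $e\geq1$ and height $\theta$. Let the rows of $\bLa\in\ZZ^{e\times m}$ be a basis of $E\cap\ZZ^m$. By the Cauchy--Binet formula, the squares of the $e\times e$ minors of $\bLa$ sum to $\theta^2$. Choose a set $\mathcal I$ of $e$ columns with $q=\det\bLa_{\mathcal I}\neq0$. Let $\mathbf e_k$ be the standard basis vectors. By Cramer's rule, the rows of $q\bLa_{\mathcal I}^{-1}\bLa$ are vectors
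\begin{align}
\p_k=q\mathbf e_k-\sum_{l\notin\mathcal I}q_{kl}\mathbf e_l\in E\qquad(k\in\mathcal I),
\end{align}
where $q$ and the $q_{kl}$ are integers of absolute value at most $\theta$. Therefore
\begin{align}
q\sum_{k\in\cM}\B_k\V_k=\sum_{k\in\mathcal I}\B(\p_k)\V_k+\sum_{l\notin\mathcal I}\B_l\Big(q\V_l+\sum_{k\in\mathcal I}q_{kl}\V_k\Big).\label{eq:change}
\end{align}
By Lemma \ref{lem:calc}(b), multiplication by $q$ does not decrease $J$. We bound the terms on the right of \eqref{eq:change} separately.

For $\p\in E$, the Cauchy--Schwarz inequality gives $\B(\p)\B(\p)^\top\preceq\|\p\|^2\bSi_E$. Thus $\sum_{k\in\mathcal I}\B(\p_k)\B(\p_k)^\top\preceq m^2\theta^2\bSi_E$. The power of the stacked vector $(\V_k)_{k\in\mathcal I}$, averaged over $w$, is at most $O(1)P$. Lemma \ref{lem:calc}(d) and concavity give
\begin{align}
\EE_wJ\Big(\sum_{k\in\mathcal I}\B(\p_k)\V_k\Big)\leq\tfrac12\log\det(\I+P\bSi_E)+N\log\theta+O(1).
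\end{align}
Each of the $m-e$ expressions in large parentheses in \eqref{eq:change} satisfies the hypothesis of Lemma \ref{lem:dilate}, with $\kappa_w$ in place of $\kappa$ and $s\leq L^2$. Its average $J$ is therefore at most $u_1+C(\kappa+1)\log(2\theta)$. Combining these bounds with \eqref{eq:slack} and \eqref{eq:fill} gives
\begin{align}
DT\leq\tfrac12\log\det(\I+P\bSi_E)+(m-e)\frac DmT+\big(Cg+O(1)\big)\log(2\theta).
\end{align}
The constants do not depend on $E$. Hence $\Delta(P)\leq Cg+O(1)\leq C(dT-R)+O(1)$. Letting $R$ approach $C_s(P)$ proves the left inequality in \eqref{eq:twosided}.

\section{Achievable Schemes}\label{sec:ach}
We give a scheme for each of the following three cases:
\begin{enumerate}
\item $K\leq(1-\frac1L)N$;
\item $K\geq(1-\frac1L)N$, for every regular channel;
\item $L=2$ and $K\geq\frac43N$.
\end{enumerate}
Each scheme specifies the inputs for a single channel use, so $n=1$ in the definition of $J$. The following standard argument turns such inputs into a code.

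\begin{Lem}\label{lem:code}
Suppose that each $\X_i$ satisfies the peak power constraint and is a function of an information symbol $V_i$ and a jamming symbol. Suppose that these $2L$ symbols are independent and finite-valued. Let $V=(V_1,\ldots,V_L)$, and let $\Xi$ be a function of all the symbols that determines $\sum_i\A_i\X_i$. Then
\begin{align}
C_s(P)\geq H(V)-L\,H(V|\Y)-L\,I(V;\Xi),\label{eq:code}
\end{align}
and this bound is achieved with $I(W;\Z^n)\to0$.
\end{Lem}

\begin{proof}
We use the resolvability theorem for a memoryless channel with finite alphabets \cite{Hayashi,HK}. It concerns an i.i.d.~random codebook whose rate exceeds the mutual information. The expected divergence between the output law of a uniformly chosen codeword and the i.i.d.~output law then tends to zero, without normalization by $n$.

Give user $i$ an independent i.i.d.~codebook of rate $I(V_i;\Y)-\epsilon$, divided into bins of rate $I(V;\Xi)+\epsilon$. The message selects a bin, and a codeword is drawn uniformly from it. The jamming symbols are i.i.d. A user for whom this leaves no positive message rate sends i.i.d.~symbols $V_i$.

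On average over the codebooks, the symbols $V_{-i}^n$ of the other users are i.i.d. The receiver can therefore decode user $i$ by treating them as noise. Independence gives $I(V_i;\Xi,V_{-i})\leq I(V;\Xi)$. Applying resolvability to each bin shows that $I(W_i;\Xi^n,V_{-i}^n|\mathcal C)\to0$, where $\mathcal C$ denotes the codebooks. By the chain rule and data processing,
\begin{align}
I(W;\Z^n|\mathcal C)\leq\sum_iI(W_i;\Xi^n,W_1,\ldots,W_{i-1}|\mathcal C)\leq\sum_iI(W_i;\Xi^n,V_{-i}^n|\mathcal C)\to0.
\end{align}
Some sequence of codebooks thus has vanishing error and leakage. Since $I(V_i;\Y)\geq H(V_i)-H(V|\Y)$, letting $\epsilon\to0$ gives \eqref{eq:code}.
\end{proof}

We also use the following fact. If $\S$ takes finitely many values in a lattice that depends only on the channel, then
\begin{align}
H(\S|\S+\N)=O(1).\label{eq:lattice}
\end{align}
Indeed, rounding $\S+\N$ to the nearest lattice point leaves an error that is a function of $\N$ and has finite entropy.

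\subsection{$K\leq(1-\frac1L)N$}\label{sec:zf}
Here zero-forcing suffices, as in \cite{MU}. Since $L(N-K)\geq N$, the spaces $\ker\A_i$ span $\RR^N$ outside a proper algebraic set of channels. Choose a basis of $\RR^N$ from their union. Along each basis vector, the corresponding user sends a small constant times a symbol that is uniform on $\{0,\ldots,\lceil\sqrt P\rceil-1\}$. Then $H(V)\geq NT$, and $H(V|\Y)=O(1)$ by \eqref{eq:lattice}. We may take $\Xi$ constant. Hence $C_s(P)\geq NT-O(1)$.

\subsection{$K\geq(1-\frac1L)N$: Choice of the Constellation}
Let the channel be regular, and set
\begin{align}
r=\lceil\Delta(P)\rceil+2^m+N,\qquad Q=\big\lceil2^{DT/(mr)}\big\rceil,\qquad\mbox{so that}\qquad \frac{DT}m\leq r\log Q\leq\frac{DT}m+r.\label{eq:rQ}
\end{align}
The maximal minors of a basis of $E\cap\ZZ^m$ form an integer vector of norm $\hgt(E)$. This vector has fewer than $2^m$ coordinates, and it determines $E$ among the subspaces of the same dimension. Consequently
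\begin{align}
\sum_{E\neq0\ \mathrm{rational}}\hgt(E)^{-2^m}\leq C.\label{eq:heights}
\end{align}

Let $\mathcal Q=\ZZ^m\cap[-Q,Q]^m$. For $\underline\p=(\p_1,\ldots,\p_r)\in\mathcal Q^r$, define
\begin{align}
F(\underline\p)=\det\Big(\I+\frac{P}{Q^2}\sum_{j=1}^r\B(\p_j)\B(\p_j)^\top\Big)^{-1/2}.
\end{align}
This quantity will control the chance that two inputs with difference $\underline\p$ collide at the receiver.

\begin{Lem}\label{lem:count}
We have $\sum_{\underline\p\in\mathcal Q^r}F(\underline\p)\leq C^r$.
\end{Lem}

\begin{proof}
The zero tuple contributes $1$. We group the other tuples by their span $E$. Fix a span that occurs, with dimension $e$ and height $\theta$, and put
\begin{align}
n_E=\frac{(3\sqrt m\,Q)^e}{\theta},\qquad F_E=\det(\I+P\bSi_E)^{-1/2}.
\end{align}
For a basis $\underline\bb=(\bb_1,\ldots,\bb_e)$ of $E$ with elements in $\mathcal Q$, let $\vol(\underline\bb)$ be its $e$-dimensional volume, and let $v=\vol(\underline\bb)/(\sqrt m\,Q)^e$. Then $0<v\leq1$. The lattice generated by $\underline\bb$ has index $\vol(\underline\bb)/\theta$ in $E\cap\ZZ^m$. Each of its cosets has at most $3^e$ points in
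\begin{align}
\mathcal P(\underline\bb)=\Big\{\sum_lt_l\bb_l:\ |t_l|\leq1\Big\}.
\end{align}
So $\mathcal P(\underline\bb)$ contains at most $vn_E$ integer points. If $\underline\bb$ has the largest volume among the bases drawn from a finite spanning family of $E$, then Cramer's rule places the whole family in $\mathcal P(\underline\bb)$. In particular, $|E\cap\mathcal Q|\leq n_E$.

To each tuple $\underline\p$ that spans $E$, assign a basis $\underline\bb$ of largest volume among its entries. There are at most $2^r$ choices for the positions of $\underline\bb$ and at most $n_E^e$ choices for $\underline\bb$. Given these, there are at most $(vn_E)^{r-e}$ choices for the other entries.

The singular values of the matrix $[\bb_1\cdots\bb_e]$ are at most $mQ$, and their product is $\vol(\underline\bb)$. The smallest is therefore at least $vQ/m^m$. It follows that
\begin{align}
\sum_j\B(\p_j)\B(\p_j)^\top\succeq\sum_l\B(\bb_l)\B(\bb_l)^\top\succeq\Big(\frac{vQ}{m^m}\Big)^2\bSi_E,
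\end{align}
and so $F(\underline\p)\leq(m^m/v)^NF_E$. Since $r-e\geq N$, we have $v^{r-e-N}\leq1$. Hence the tuples that span $E$ contribute at most
\begin{align}
2^rm^{mN}n_E^rF_E\leq C^rQ^{er}\theta^{-r}F_E.
\end{align}
By \eqref{eq:rQ}, $Q^{er}\leq2^{mr}2^{eDT/m}$. By \eqref{eq:Delta}, $F_E\leq2^{-eDT/m}(2\theta)^{\Delta(P)}$. The contribution is thus at most $C^r\theta^{\Delta(P)-r}\leq C^r\theta^{-2^m}$. Now sum over $E$ using \eqref{eq:heights}.
\end{proof}

Fix $c\in(0,1]$ depending only on the channel. Given generators $\bbe_1,\ldots,\bbe_r$ of norm at most $1$, define the linear map
\begin{align}
\u(\bxi)=\frac{c\sqrt P}{rQ}\sum_{j=1}^r\xi_j\bbe_j\qquad(\bxi\in\ZZ^r).
\end{align}
The constellation is the image of $\{0,\ldots,Q-1\}^r$. Its points have norm at most $c\sqrt P$.

\begin{Lem}\label{lem:const}
There are $\bbe_1,\ldots,\bbe_r\in\cU$ of norm at most $1$ with the following property. If the $\bxi_k$, $k\in\cM$, are independent and uniform on $\{0,\ldots,Q-1\}^r$, then $\S=\sum_k\B_k\u(\bxi_k)$ satisfies
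\begin{align}
J(\S)\geq DT-Cr-O(1).
\end{align}
\end{Lem}

\begin{proof}
Draw the $\bbe_j$ independently and uniformly from the unit ball of $\RR^N$. Let $\S'$ be built from the same generators and independent symbols. Then
\begin{align}
\S-\S'=\frac{c\sqrt P}{rQ}\sum_{j=1}^r\B(\p_j)\bbe_j,
\end{align}
where $\p_j\in\mathcal Q$ lists the differences of the $j$th coordinates of the $m$ symbols. Each value of $\underline\p$ has probability at most $Q^{-mr}$.

The joint density of the generators is at most $C^r$ times the standard Gaussian density. For a standard Gaussian vector $\bbe$ and any matrix $\M$, we have $\EE\exp(-\|\M\bbe\|^2/4)=\det(\I+\frac12\M\M^\top)^{-1/2}$. Therefore Lemma \ref{lem:count} and \eqref{eq:rQ} give
\begin{align}
\EE\exp\big(-\tfrac14\|\S-\S'\|^2\big)\leq C^rQ^{-mr}\Big(\frac{\sqrt2\,r}{c}\Big)^N\sum_{\underline\p}F(\underline\p)\leq C^rc^{-N}2^{-DT}.\label{eq:energy}
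\end{align}
Fix generators for which the expectation over the symbols obeys this bound. Replacing $\bbe_j$ by $\bGa\bbe_j$ does not change $\S$, so we may take them in $\cU$. The density $f$ of $\S+\N$ satisfies $\int f^2=(4\pi)^{-N/2}\EE\exp(-\frac14\|\S-\S'\|^2)$. By Jensen's inequality, $h(\S+\N)\geq-\log\int f^2$. The claim now follows from \eqref{eq:energy}.
\end{proof}

\subsection{$K\geq(1-\frac1L)N$: The Scheme}
We use the constellation of Lemma \ref{lem:const} in the alignment pattern of \cite{XU,MU}. Let $\bxi_{ij}$, $1\leq i,j\leq L$, be independent and uniform on $\{0,\ldots,Q-1\}^r$. Let $\S_i\in\ker\A_i$ be a further independent vector. Its $a$ coordinates in an orthonormal basis are independent and uniform on $c\{0,\ldots,\lceil\sqrt P\rceil-1\}$. Transmitter $i$ sends
\begin{align}
\X_i=\S_i+\u(\bxi_{ii})+\sum_{j\neq i}\A_i^\dagger\A_j\u(\bxi_{ij}).
\end{align}
The jamming symbol is $\bxi_{ii}$, and the information symbol is $V_i=(\S_i,(\bxi_{ij})_{j\neq i})$. For small enough $c$, the peak power constraint holds.

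The constellation lies in $\cU$, so $\A_i\A_i^\dagger\A_j\u(\bxi)=\A_j\u(\bxi)$. The eavesdropper's noiseless signal is therefore
\begin{align}
\sum_i\A_i\X_i=\sum_j\A_j\u\Big(\sum_i\bxi_{ij}\Big).
\end{align}
Take $\Xi=(\sum_i\bxi_{ij})_{j=1}^L$. It has at most $(LQ)^{Lr}$ values, and $H(\Xi|V)=Lr\log Q$. Thus
\begin{align}
I(V;\Xi)\leq Lr\log L.
\end{align}

At the legitimate receiver, apply the chain rule to the components of $\Y$ in the range and the kernel of $\bPi$. In the second term, condition on all the $\bxi_{ij}$. This gives
\begin{align}
J\Big(\sum_i\X_i\Big)\geq J\Big(\bPi\sum_i\X_i\Big)+J\Big(\sum_i\S_i\Big)\geq DT+LaT-Cr-O(1).
\end{align}
For the first term we used that $\bPi\sum_i\X_i$ is the vector $\S$ of Lemma \ref{lem:const}, with $\bxi_0=\bxi_{11}$, plus an independent vector. For the second we used \eqref{eq:lattice} and the directness of $\sum_i\ker\A_i$. The total jamming signal $\u(\sum_i\bxi_{ii})$ has at most $(LQ)^r$ values. Hence
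\begin{align}
I(V;\Y)\geq NT-r\log(LQ)-Cr-O(1)\geq dT-Cr-O(1).
\end{align}
On the other hand, $H(V)=La\log\lceil\sqrt P\rceil+(m-1)r\log Q$ lies between $dT$ and $dT+Cr$. So $H(V|\Y)\leq Cr+O(1)$, and Lemma \ref{lem:code} gives $C_s(P)\geq dT-Cr-O(1)$. Since $r\leq\Delta(P)+C$, this proves the right inequality in \eqref{eq:twosided} and completes the proof of Theorem \ref{th:every}.

\subsection{$L=2$ and $K\geq\frac43N$}\label{sec:large}
We use the generic Kronecker form of a matrix pair \cite{DE}. Let $K\neq N$. Outside a proper algebraic set, one change of basis in $\RR^N$ and one in $\RR^K$ bring $(\A_1,\A_2)$ to a direct sum of $|K-N|$ blocks. The blocks have sizes $\nu$ that differ by at most one, and they take the following form.
\begin{itemize}
\item If $K>N$, a block maps polynomials in $x$ of degree less than $\nu$ to polynomials of degree at most $\nu$. Here $\A_1$ is the inclusion and $\A_2$ is multiplication by $x$.
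\item If $K<N$, a block maps $\RR^{\nu+1}$ to $\RR^\nu$. Here $\A_1$ deletes the last coordinate and $\A_2$ deletes the first.
\end{itemize}
There is nothing to prove for $K\geq2N$. For $\frac43N\leq K<2N$, every block has $\nu\in\{1,2,3\}$. In these coordinates we use a discrete version of the single-slot schemes of \cite{MU}. All symbols are independent and uniform on $\{0,\ldots,\lceil\sqrt P\rceil-1\}$. The symbols $v$ carry information, and the symbols $u$ jam. Blocks with $\nu=1$ are unused. On the others, up to a small constant factor, the signals are
\begin{align*}
\begin{array}{c|c|c|c|c}
\nu&\X_1&\X_2&\X_1+\X_2&\A_1\X_1+\A_2\X_2\\\hline
2&vx&u&u+vx&(u+v)x\\
3&u_1x+v_1x^2&v_2+u_2x&v_2+(u_1+u_2)x+v_1x^2&(u_1+v_2)x+(u_2+v_1)x^2
\end{array}
\end{align*}
There are $\sum(\nu-1)=2N-K$ information symbols. They are determined by $\X_1+\X_2$, so $H(V|\Y)=O(1)$ by \eqref{eq:lattice}. Let $\Xi$ list the coefficients in the last column. Each leaks at most one bit. Lemma \ref{lem:code} gives $C_s(P)\geq(2N-K)T-O(1)$.

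Together with Sections \ref{sec:coop} and \ref{sec:zf}, this proves the first and last cases of Theorem \ref{th:ae}. In these cases only a proper algebraic set of channels is excluded.

\section{Evaluation of the Gap}\label{sec:eval}
For a subspace $E$ of dimension $e\geq1$, let $s=\lceil eD/m\rceil$. Let $\sigma(E)$ be the $s$th elementary symmetric function of the eigenvalues of $\bSi_E$. Condition \eqref{eq:rank} holds exactly when $\sigma(E)>0$. Since $\det(\I+P\bSi_E)\geq P^s\sigma(E)$,
\begin{align}
\frac{eD}{m}T-\frac12\log\det(\I+P\bSi_E)\leq-\frac12\log\sigma(E).\label{eq:sigma}
\end{align}
Thus $\Delta(P)$ is bounded if $\sigma(E)$ is at least a constant times a fixed negative power of $\hgt(E)$.

\subsection{Almost All Gains for $(1-\frac1L)N\leq K\leq(1+\frac1m)N$}
Let $\Omega$ be the set of regular tuples $\underline\A=(\A_1,\ldots,\A_L)$ for which $\dim\cU=N-(m-1)(K-N)^+$. This is the smallest possible value of $\dim\cU$, because each of the $m-1$ matrices $\F_i\A_j$ has rank at most $(K-N)^+$.

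\begin{Lem}\label{lem:example}
For every nonzero real subspace $E\subseteq\RR^m$, some $\underline\A\in\Omega$ satisfies \eqref{eq:rank}.
\end{Lem}

\begin{proof}
We build $\underline\A$ as a direct sum, over which $\rank\bSi_E$ is additive. Pick a nonzero $\p\in E$. The Laurent monomials $1$ and $\lambda_j/\lambda_i$, $i\neq j$, are distinct. So there are nonzero reals $\lambda_i$ with $p_0+\sum_{i\neq j}p_{ij}\lambda_j/\lambda_i\neq0$. The \emph{scalar block} $\A_i=\lambda_i$ then contributes $1$ to $\rank\bSi_E$.

For $K\leq N$, take $D$ scalar blocks and $a$ copies of the block in which $\A_i:\RR^L\to\RR^{L-1}$ deletes coordinate $i$. This tuple has the right dimensions, lies in $\Omega$, and has $\rank\bSi_E=D$.

For $K>N$, consider the following block from $\RR^m$ to $\RR^{m+1}$. The input basis is $\x_k$, $k\in\cM$. The output basis consists of $\mathbf f_1,\ldots,\mathbf f_L$, of $\mathbf g_1,\ldots,\mathbf g_L$, and of $(L-1)(L-2)$ further vectors. Set
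\begin{align}
\A_i\x_0=\mathbf f_i,\qquad \A_i\x_{ij}=\mathbf f_j,\qquad\A_i\x_{ji}=\mathbf g_j\qquad(j\neq i).
\end{align}
Let $\A_i$ map the $\x_{jl}$ with $j,l\neq i$ bijectively onto the further vectors. Then $\A_i$ is injective, and its range is spanned by all output basis vectors except $\mathbf g_i$. For $j\neq i$, we have $\A_j\u\in\range\A_i$ exactly when the $\x_{ij}$ coordinate of $\u$ vanishes. Hence $\cU=\RR\x_0$. Also $\B_k\x_0=\x_k$ for all $k\in\cM$, so this block contributes $e=\dim E$ to $\rank\bSi_E$.

Let $b=K-N$, so that $bm\leq N$. Take $b$ such blocks and $N-bm$ scalar blocks. Then $\dim\cU=N-(m-1)b$ and $\rank\bSi_E=be+N-bm\geq eN/m$.
\end{proof}

The set $\Omega$ is nonempty and is defined by maximal rank conditions. It is therefore the complement of a proper algebraic set. On matrices of a fixed rank, the pseudo-inverse is a rational function of the entries, by the Cayley--Hamilton theorem. Hence there is a polynomial $q(\underline\A)$, nonzero on $\Omega$, such that every $q\B_k$ agrees on $\Omega$ with a polynomial matrix. Then $f_E=q^{2s}\sigma(E)$ is a polynomial in $\underline\A$. Its degree is at most some $\delta\geq1$ independent of $E$, and its coefficients are continuous in $E$ on each Grassmannian. By Lemma \ref{lem:example}, it is never the zero polynomial.

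Fix a ball $\mathcal B$ of tuples $\underline\A$. By compactness of the Grassmannians, $\sup_{\mathcal B}|f_E|\geq c_0>0$ for all $E$. We use the Remez inequality of \cite{BG}. It states that, for a nonzero polynomial $f$ of degree at most $\delta$ and $t>0$, the fraction of $\mathcal B$ on which $|f|\leq t\sup_{\mathcal B}|f|$ is at most $Ct^{1/\delta}$. So the fraction of $\mathcal B$ on which
\begin{align}
|f_E|\leq c_0\hgt(E)^{-\delta2^m}\label{eq:bad}
\end{align}
is at most $C\hgt(E)^{-2^m}$. By \eqref{eq:heights} and the Borel--Cantelli lemma, almost every $\underline\A\in\mathcal B$ satisfies \eqref{eq:bad} for only finitely many rational $E$. Almost every $\underline\A$ also has $f_E(\underline\A)\neq0$ for all rational $E$. For such $\underline\A\in\Omega$, there is $c'>0$ with $\sigma(E)\geq c'\hgt(E)^{-\delta2^m}$ for all rational $E$. By \eqref{eq:sigma}, $\Delta(P)=O(1)$.

The ball was arbitrary. For fixed invertible $\H_i$, the map $\G_i\mapsto\G_i\H_i^{-1}$ is a linear bijection. Thus $\Delta(P)=O(1)$ for almost all gains, and Theorem \ref{th:every} gives the two middle cases of Theorem \ref{th:ae}. This finishes the proof of Theorem \ref{th:ae}.

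\subsection{Proof of Corollary \ref{cor:dof}}
Suppose that \eqref{eq:rank} fails for a rational $E$. The numerator for this $E$ in \eqref{eq:Delta} grows linearly in $T$, so $\liminf\Delta(P)/T>0$.

Suppose instead that \eqref{eq:rank} holds for all rational $E$, and fix $\theta\geq1$. Only finitely many $E$ have height at most $\theta$. Their terms in \eqref{eq:Delta} are bounded in $P$, by \eqref{eq:sigma}. All other terms are at most $DT/\log(2\theta)$. As $\theta$ is arbitrary, $\Delta(P)=o(T)$. In both cases the claim follows from Theorem \ref{th:every}.

\subsection{Proof of Corollary \ref{cor:two}}
Identify $\p\in\RR^3$ with the polynomial $f_\p(x)=p_{21}+p_0x+p_{12}x^2$.

(a) Here $\B(\p)=f_\p(\M)\M^{-1}$. Let $g_E$ be the greatest common divisor of the $f_\p$, $\p\in E$. Its degree is at most $3-\dim E$, and it can be taken rational when $E$ is rational. By B\'ezout's identity, $\range\bSi_E=\range g_E(\M)$. So \eqref{eq:rank} becomes
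\begin{align}
\dim\ker g_E(\M)\leq\frac N3(3-\dim E).\label{eq:gcd}
\end{align}
The condition in (a) implies \eqref{eq:gcd} for every rational $E$. Conversely, given $f$, apply \eqref{eq:gcd} to the space of multiples of $f$ of degree at most $2$. Corollary \ref{cor:dof} now gives (a).

(b) If $N=K\leq2$ and all matrices are rational and invertible, the characteristic polynomial of $\M$ violates the condition in (a). Such channels are dense.

For the other pairs $(N,K)$, it remains to treat $\frac12N\leq K\leq\frac43N$. We show that, outside a proper algebraic set, \eqref{eq:rank} holds for every \emph{real} subspace $E$. Then $\sigma(E)$ is bounded away from zero by compactness, and $\Delta(P)=O(1)$ by \eqref{eq:sigma}. Write $e=\dim E$.

If $K=N\geq3$, suppose that $\M$ has distinct complex eigenvalues. Then $\dim\ker g_E(\M)\leq3-e$, which implies \eqref{eq:gcd}.

If $K\neq N$, we use the blocks of Section \ref{sec:large}. The changes of basis preserve $\rank\bSi_E$. Indeed, for $\u\in\cU$, the vector $\B_{ij}\u$ represents the solution $\x$ of $\A_i\x=\A_j\u$ modulo $\ker\A_1+\ker\A_2$, and this description does not involve coordinates.

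For $K<N$, all blocks have $\nu\geq1$. On a block, $\B(\p)$ maps $(u_0,\ldots,u_\nu)$ to the $\nu-1$ numbers $p_{21}u_{l-1}+p_0u_l+p_{12}u_{l+1}$, $1\leq l\leq\nu-1$. This map is onto for every $\p\neq0$. Hence $\rank\bSi_E=D$.

For $K>N$, all blocks have $\nu\geq3$. On a block, $\cU$ consists of the polynomials $x\varphi$ with $\deg\varphi\leq\nu-3$, and $\B(\p)(x\varphi)=f_\p\varphi$. The nonzero $f_\p$, $\p\in E$, take $e$ distinct degrees, so these products take at least $e+\nu-3$ distinct degrees. The block therefore contributes at least $e+\nu-3\geq e\nu/3$ to the rank. Summing over the blocks gives \eqref{eq:rank} and proves (b).

\subsection{Optimal S.d.o.f.~with an Unbounded Gap}
Theorem \ref{th:every} also shows that a channel can attain $d_s$ and still violate \eqref{eq:bounded}. Let $L=N=K=2$ and $\M=\mathrm{diag}(\lambda,\sqrt2)$, where $\lambda$ is a Liouville number. By Corollary \ref{cor:two}(a), the sum s.d.o.f.~is $\frac43$. For a close rational approximation $s/t$ of $\lambda$, let $E$ consist of the multiples of $tx-s$ of degree at most $2$. Then $\dim E=2$ and $\hgt(E)\leq s^2+t^2$. The matrix $\bSi_E$ is diagonal, with entries at most $O(1)|\lambda-s/t|^2$ and $O(1)$. At $P=|\lambda-s/t|^{-2}$,
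\begin{align}
\Delta(P)\geq\frac{T/3-O(1)}{\log\big(2(s^2+t^2)\big)}.
\end{align}
This is unbounded along the Liouville approximations. Hence so is $\frac23\log P-C_s(P)$.

\section{Conclusions}
For almost all fixed gains, we found the sum secrecy capacity of the MIMO multiple access wiretap channel to within a constant. The result covers all $N$ and $K$ for two users, and $K\leq(1+\frac1m)N$ for more users. For every regular channel with $K\geq(1-\frac1L)N$, the distance from the capacity to $\frac d2\log P$ has the order of $\Delta(P)$, up to an additive constant. The additive constants depend on the channel, and we have not tried to optimize them. We have not treated fading gains, and we have not determined the capacity to within a constant for $L\geq3$ and $K>(1+\frac1m)N$.

\end{document}
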